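# A CONVERSE TO THE SEPARATION PRINCIPLE FOR CHAINS WITH GENERIC SENSORS AND DIFFUSIONS WITH SATURATING SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditional distribution of the state is a sufficient statistic for controlling a Markov process observed in white noise. We show that it is also necessary, for every continuous cost, in two classes of finite-horizon problems. The first consists of irreducible finite chains whose possible transitions do not depend on the control, with a sensor whose pairwise differences are distinct. The second consists of nondegenerate diffusions with controlled drift on a compact manifold, with a "saturating" sensor such as position on a circle or sphere. Wherever feedback does better than open-loop control, the value function is strictly concave and the memory of any optimal control determines the conditional distribution. If feedback helps at the initial time, then an optimal controller depending continuously on its data needs at least $n-1$ state variables for a chain with $n$ states. For the diffusions, no such controller is finite dimensional.

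## 1. Introduction.

A controlled Markov process $x_t$, $0\le t\le T$, moves in a compact space $\Sigma$ and is seen only through

$$y_t=\int_0^t h(x_s)\,ds+w_t, \tag{1.1}$$

where $w$ is a $\nu$-dimensional Brownian motion. We call $h$ the sensor. A control $u_t\in U$, based on past observations, is chosen to minimize

$$E\Big[\int_0^T c(x_t,u_t)\,dt+\Phi(x_T)\Big]. \tag{1.2}$$

Fleming [9] replaced this problem by a separated problem, in which the conditional distribution $\pi_t$ of $x_t$ serves as the state. The resulting theory [10], [8], [5], like its discrete-time predecessor [19], says that it is enough for a controller to remember $\pi_t$. The price is a state of dimension $n-1$ for a chain with $n$ states, and of infinite dimension for a diffusion.

We ask whether this price must be paid. One control variable, serving one criterion, might be computable from much less than the whole measure. This is what happens in discrete time with finitely many states, controls and observation values. The value function is then piecewise linear [18], and whole polytopes of distributions call for the same future policy.

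We find the opposite behavior in two classes of problems, defined in §2.

- **(C)** Finite irreducible chains, with rates bounded below on a fixed transition graph, and with the differences $h(i)-h(j)$ all distinct. Almost every sensor qualifies, even when $\nu=1$.
- **(D)** Diffusions with generator $\frac12\Delta+f(x,u)\cdot\nabla$ on a compact connected manifold, with a saturating sensor. Examples are $h(x)=x$ on a sphere and the phase-tracking sensor $(\cos x,\sin x)$ on the circle. Every such manifold has a saturating sensor with finitely many components (§5).

The set $U$ is any compact metric space, and $c,\Phi$ are any continuous functions. Let $V$ be the value function, and let $V^o$ be the value when only open-loop controls are allowed.

In §4 we prove for (C) that $V(t,\cdot)$ can be affine on a segment only if $V=V^o$ there (Theorem 1). In §6 we prove for (D) that there is a time $t^*$ before which $V(t,\cdot)$ is strictly concave everywhere, and from which on it is linear and equal to $V^o(t,\cdot)$ (Theorem 2). Thus a policy cannot be optimal for two different priors unless the observations are worthless for both.

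In §7 we deduce that the memory of any optimal control determines $\pi_t$ wherever $V<V^o$ (Theorem 3). In §8 we consider controllers with finitely many state variables, under continuity conditions satisfied by all Lipschitz stochastic differential equations with continuous output. If $V<V^o$ initially, such a controller can be optimal only if it has at least $n-1$ variables in case (C), and it is never optimal in case (D) (Theorem 4).

The method reverses the roles of control and observation. A policy which serves two distributions must also serve their images under every observation path. We therefore choose the observation path ourselves, and treat $u$ as the reply of an opponent. Large, brief excursions of $y$ overcome any reply.

The closest earlier results known to us concern the filter rather than the control. Hazewinkel, Marcus and Sussmann [11] showed that conditional statistics of the cubic sensor have no finite-dimensional filters. Charalambous [3] used Lie algebras to study when the information state of a control problem is finite dimensional. Results of this kind leave open the possibility that an optimal control needs only a small part of that state. Limits on finite-memory control in discrete time are studied in [15].

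Theorems 1 and 2 resemble the constant rank theorems of [2], [13]. Those require smooth solutions of elliptic equations, whereas our Bellman equation may have one noise in many dimensions, and we assume no differentiability of $V$. We borrow Bony's invariance theorem [1], the aiming construction of differential games [14], and the saturation method of Duca and Nersesyan [6], which was adapted to heat equations in [7].

We do not prove existence of optimal controls, and we do not treat diffusions with arbitrary sensors or on noncompact spaces. Examples in §9 show that some condition on the sensor is needed.

## 2. The Control Problem.

Let $U$ be a compact metric space, $c\in C(\Sigma\times U)$ and $\Phi\in C(\Sigma)$. Let $\mathscr M$ be the space of probability measures on $\Sigma$, with the weak* topology. We always assume one of the following.

**(C)** $\Sigma=\{1,\dots,n\}$ with $n\ge2$, and the generator $A(u)=(a_{ij}(u))$ is continuous in $u$. There is a strongly connected directed graph $\Gamma$ such that, for $i\ne j$, we have $a_{ij}(u)>0$ for all $u$ if $(i,j)\in\Gamma$, and $a_{ij}\equiv0$ otherwise. The $n(n-1)$ vectors $h(i)-h(j)$, $i\neq j$, are distinct.

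**(D)** $\Sigma$ is a compact connected smooth Riemannian manifold without boundary, of dimension $d\ge1$. The generator is $\frac12\Delta+f(x,u)\cdot\nabla$, with $f$ continuous. The sensor is smooth and saturating, in the following sense.

**Definition.** Let $\mathscr C$ be the smallest closed convex cone in $C(\Sigma)$ which contains $\pm1,\pm h_1,\dots,\pm h_\nu$, and which contains $|\nabla\varphi|^2$ whenever $\varphi$ is smooth and $\pm\varphi\in\mathscr C$. The sensor is *saturating* if $\mathscr C=C(\Sigma)$.

**The pathwise filter.** Given a continuous path $y$ on $[t,s]$ with $y_t=0$, and a Borel path $u$ in $U$, we define a positive operator $K=K^{y,u}_{t,s}$ as in [4]. It acts on functions by $g\mapsto Kg$ and on measures by $\mu\mapsto\mu K$.

In case (C), measures are row vectors. For an edge $e=(i,j)$, let $\lambda_e=h(i)-h(j)$ and let $E_e$ be the corresponding matrix unit. Write $y\cdot H=\operatorname{diag}(y\cdot h(i))$ and $D(u)=\operatorname{diag}(a_{ii}(u)-\frac12|h(i)|^2)$. Then $K=q_se^{y_s\cdot H}$, where $q_t=I$ and

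$$\dot q_r=q_rB(y_r,u_r),\qquad B(y,u)=D(u)+\sum_{e\in\Gamma}a_e(u)e^{y\cdot\lambda_e}E_e. \tag{2.1}$$

In case (D), let $\xi$ be Brownian motion on $\Sigma$ with $\xi_t=x$, let $d\beta$ be its Itô differential, and let $P_\tau$ be its semigroup. Then

$$Kg(x)=E_x\big[g(\xi_s)e^{y_s\cdot h(\xi_s)}\Theta\big], \tag{2.2}$$

$$\Theta=\exp\Big\{\int_t^s(f-y_r\cdot\nabla h)\cdot d\beta_r-\tfrac12\int_t^s\big(|f|^2+|h|^2+y_r\cdot\Delta h\big)dr\Big\},$$

with the coefficients evaluated at $(\xi_r,u_r)$. In case (C) we put $P_\tau=I$.

We have $K_{t,s}=K_{t,r}K_{r,s}$, where the second factor uses the increments of $y$ after time $r$. For paths in a bounded set, every positive or negative moment of $\Theta$ is bounded uniformly in $x,u$. For such paths, Gronwall's inequality or the Itô isometry gives, in operator norm and uniformly in $u$,

$$\|K^{y,u}-K^{y',u}\|\le C\|y-y'\|_\infty, \tag{2.3}$$

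$$\|K^{y,u}_{t,t+\tau}-P_\tau e^{y_{t+\tau}\cdot h}\|\le C\sqrt\tau. \tag{2.4}$$

**Admissible systems.** We use the reference probability, as in [10].

**Definition.** An *admissible system* on $[t,T]$ consists of a filtered probability space, a Brownian motion $y$ for its filtration $\{\mathscr F_s\}$ with $y_t=0$, and a progressively measurable $U$-valued process $u$. It is *strict* if $u$ is adapted to $y$, and *open-loop* if $u$ is deterministic.

Given a prior $\mu$, the measure $\rho_s=\mu K_{t,s}$ solves the Zakai equation, and the conditional distribution is $\pi_s=\rho_s/\rho_s(1)$. In case (D), integration by parts gives

$$K_{t,s}g(x)=E_x[g(\xi_s)R\Lambda]. \tag{2.5}$$

Here $\xi$ is independent of $(y,u)$, $R$ is the Girsanov density of the drift $f$, and $\Lambda=\exp\{\int h(\xi)\cdot dy-\frac12\int|h(\xi)|^2dr\}$.

Put $J_{t,s}=\int_t^sK_{t,r}c(\cdot,u_r)\,dr$. The *cost vector* of the system is the function

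$$p=E[J_{t,T}+K_{t,T}\Phi].$$

The expected cost for the prior $\mu$ is $\mu(p)$. For finite positive measures $\mu$, let $V(t,\mu)=\inf\mu(p)$ over all admissible systems. Let $V^o(t,\mu)$ be the infimum over open-loop systems. Both functions are concave and positively homogeneous in $\mu$.

The first lemma collects standard facts.

**Lemma 1.** (a) *The cost vectors are uniformly bounded and equicontinuous. The functions $V,V^o$ are continuous on $[0,T]\times\mathscr M$.*

(b) *For every admissible system and $t\le s\le T$,*

$$\mu(p)\ \ge\ E[\mu(J_{t,s})+V(s,\mu K_{t,s})]\ \ge\ V(t,\mu).$$

(c) *The infimum over strict systems is also $V$.*

**Proof.** Given $\mathscr F_s$, the conditional law of $(u_r,y_r-y_s)_{r\ge s}$ is almost surely that of an admissible system (compare [9, Lemma 8]). If $p'$ is its cost vector, then

$$p=E[J_{t,s}+K_{t,s}p']. \tag{2.6}$$

This gives the first inequality in (b). Since $EK1=1$, we have $\|p\|\le T\|c\|+\|\Phi\|$.

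In case (D), (2.5) and (2.6) give $\|p-P_\tau Ep'\|\le C\sqrt\tau$ for $s=t+\tau$. The operator $P_\tau$ maps bounded sets to equicontinuous sets, and $p$ is uniformly near $\Phi$ when $t$ is near $T$. This gives equicontinuity. Lengthening the horizon by $\tau$ changes any cost vector by at most $\tau\|c\|+\sup\|EK_{0,\tau}\Phi-\Phi\|$, which tends to zero. This proves (a).

By (a), there are finitely many systems on $[s,T]$ such that one of them is $\varepsilon$-optimal for each point of $\mathscr M$. Take independent copies of them, and continue after time $s$ with the one selected by $\pi_s$. This gives the second inequality in (b).

Finally, $p$ is continuous under convergence of $u$ in $ds\times dP$ measure. It therefore suffices to consider controls with finitely many steps and values. Such a control can be generated from the past of $y$ and independent random numbers. Its cost is then an average of costs of strict controls. This proves Lemma 1.

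## 3. Flat Families.

For finite positive measures, let

$$G(t;\mu_1,\dots,\mu_k)=V\Big(t,\sum\mu_i\Big)-\sum V(t,\mu_i)\ \ge0.$$

**Definition.** The family $(\mu_1,\dots,\mu_k)$ is *flat at time $t$* if $G(t;\mu_1,\dots,\mu_k)=0$.

By concavity and homogeneity, this holds exactly when $V(t,\cdot)$ is linear on the cone generated by the $\mu_i$. Flatness is preserved under limits of the times and the measures.

**Lemma 2.** *Let $(\mu_i)$ be flat at time $t$, and let $\omega$ be a continuous path on $[t,s]$ with $\omega_t=0$. There are deterministic controls $u^l$ such that $(\mu_iK^{\omega,u^l}_{t,s})$ converges to a family which is flat at time $s$.*

**Proof.** Take a system which is $\varepsilon$-optimal for $\sum\mu_i$. Put

$$\Delta_i=E[\mu_i(J_{t,s})+V(s,\mu_iK_{t,s})]-V(t,\mu_i).$$

Lemma 1(b) and flatness give $\Delta_i\ge0$ and

$$\sum\Delta_i+EG(s;\mu_1K_{t,s},\dots,\mu_kK_{t,s})\le\varepsilon. \tag{3.1}$$

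The event $\|y-\omega\|_\infty<1/l$ has a probability $\gamma_l>0$ which does not depend on the system. Take $\varepsilon=\gamma_l/2l$. At some sample point of this event, $G\le1/l$. Let $u^l$ be the control path at that point. Now use (2.3) and pass to a convergent subsequence. This proves Lemma 2.

The next lemma converts deterministic cost vectors into open-loop controls.

**Lemma 3.** *Let $p(s)$, $t\le s\le T$, be a relatively compact family in $C(\Sigma)$ with $p(T)=\Phi$. Suppose that, whenever $t\le s<s'\le T$, the function $p(s)$ is a uniform limit of functions $E[J_{s,s'}+K_{s,s'}p(s')]$ formed with admissible systems. Then $V^o(t,\mu)\le\mu(p(t))$ for all $\mu$.*

**Proof.** Let $s'=s+\tau$. Let $Q^u_{s,r}$ be the transition operator of the signal under the control path $u$. We claim that, uniformly over systems and over $g$ in a compact set,

$$E[J_{s,s'}+K_{s,s'}g]=E\Big[\int_s^{s'}Q^u_{s,r}c(\cdot,u_r)\,dr+Q^u_{s,s'}g\Big]+o(\tau). \tag{3.2}$$

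The running costs differ by $O(\tau^{3/2})$. In case (C), both $EK_{s,s'}$ and $EQ^u_{s,s'}$ equal $I+E\int_s^{s'}A(u_r)dr+O(\tau^{3/2})$.

In case (D), take expectations over both $\xi$ and the system. Then $ER=E\Lambda=ER\Lambda=1$, and $E[g(\xi_{s'})(\Lambda-1)]=0$. The difference of the terminal terms is therefore

$$E[g(\xi_{s'})R(\Lambda-1)]=E[(g(\xi_{s'})-g(x))(R-1)(\Lambda-1)].$$

In $L^3$ the three factors are $o(1)$, $O(\sqrt\tau)$ and $O(\sqrt\tau)$. This gives (3.2).

Divide $[t,T]$ into intervals of length $\tau$. On each interval choose a system which satisfies the hypothesis to within $\tau^2$. Draw independent samples of the control paths of these systems, and concatenate them. The result is a random choice of open-loop control. By (3.2) and $\|Q^u\|=1$, its mean cost vector is $p(t)+o(1)$ as $\tau\to0$. This proves Lemma 3.

## 4. Strict Concavity (Finite Chains).

In this section we assume (C). Let $X=(0,T)\times(0,\infty)^n$. For $(t,\rho)\in X$, let $W(t,\rho)$ be the set of vectors $w$ such that $V(t,\cdot)$ is affine on $[\rho-\varepsilon w,\rho+\varepsilon w]$ for some $\varepsilon>0$.

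If $p$ is a supergradient at $\rho$, these are exactly the segments centered at $\rho$ which lie in the convex cone $\{\sigma:V(t,\sigma)=\sigma p\}$. Hence $W(t,\rho)$ is a linear space containing $\rho$. It has a *flat basis*, meaning a basis of positive vectors which is flat and has sum $\rho$. Conversely, every flat family with sum $\rho$ lies in $W(t,\rho)$.

Fix $y\in\mathbb R^\nu$. Apply Lemma 2 to a path on $[t,t+\tau]$ which vanishes at both ends, is bounded by $|y|$, and equals $y$ outside a set of measure $\tau^2$. From (2.1) we obtain the following.

**(4.1)** If the rows of a matrix $M$ are flat at time $t$, then the rows of $MK$ are flat at time $t+\tau$ for some $K=I+\tau\bar B+O(\tau^2)$. Here $\bar B$ lies in the convex hull of $\{B(y,u):u\in U\}$, and the error constant depends only on $y$.

For each state $j$, choose an edge $e_j$ entering $j$ with $|\lambda_{e_j}|$ as large as possible. For $L>0$ put

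$$y^j=L\lambda_{e_j},\qquad m_j=\exp(L|\lambda_{e_j}|^2/2),\qquad S=\operatorname{diag}(1/m_j).$$

Let $\delta_j$ be the $j$-th unit row vector.

**Lemma 4.** *As $L\to\infty$, uniformly in $u$ and in $\rho$ from a compact subset of $(0,\infty)^n$,*

$$\rho B(0,u)S=o(1),\qquad m_j^{-1}\rho B(y^j,u)S=\alpha_j\delta_j+o(1).$$

*The numbers $\alpha_j=\alpha_j(\rho,u)$ are bounded, and are bounded below by some $a>0$.*

**Proof.** All $\lambda_e$ are nonzero, so $m_j\to\infty$. This gives the first assertion and disposes of $D(u)$ in the second. An edge $e=(i,l)$ contributes $\rho_ia_e(u)$ times

$$\frac{e^{L\lambda_e\cdot\lambda_{e_j}}}{m_jm_l}\le\exp(-L|\lambda_e-\lambda_{e_j}|^2/2)$$

to coordinate $l$. The factor is $1$ if $e=e_j$, and it tends to zero otherwise. This proves Lemma 4.

**Lemma 5.** *Let $N\subset X$ be open and nonempty, and let $k$ be the maximum of $\dim W$ on $N$. There is a nonempty open set $N_0\subset N$ on which $W$ has dimension $k$ and is continuous, as a map into the Grassmannian.*

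**Proof.** Choose $(t_1,\rho_1)\in N$ with $\dim W=k$. Let the rows of $M_1$ be a flat basis there. Write $\mathbf 1M$ for the sum of the rows of $M$. Choose a compact neighborhood $\mathscr B$ of $(t_1,M_1)$ in which $M$ is positive, has rank $k$, and satisfies $(t,\mathbf 1M)\in N$. Let

$$\mathscr P=\{(t,\mathbf 1M):(t,M)\in\mathscr B,\ \text{the rows of }M\text{ are flat at time }t\}.$$

This set is compact. By maximality of $k$, the row space of each such $M$ equals $W(t,\mathbf 1M)$. Compactness then shows that $W$ is continuous on $\mathscr P$. It remains to show that $\mathscr P$ has an interior point.

We claim that the following holds for a sufficiently large $L$. For every $\rho=\mathbf 1M$ arising from $\mathscr B$, every $v\in(1,2)^n$ and every $\eta\in\mathbb R^n$, there is $y\in\{0,y^1,\dots,y^n\}$ with

$$\langle\eta,\rho B(y,u)S\rangle\ge\langle\eta,v\rangle\quad\text{for all }u. \tag{4.2}$$

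We may assume $\max|\eta_j|=1$. If some $\eta_j\ge1/(4n)$, take $y=y^j$. The left side is then at least $m_j(a/(4n)-o(1))\ge2n$, which suffices. Otherwise some coordinate of $\eta$ is $-1$, so that $\langle\eta,v\rangle\le-\frac12$. In that case take $y=0$.

Fix this $L$. There is $r_0>0$ such that any sequence of small steps (4.1) from $(t_1,M_1)$, using these values of $y$ and of total duration at most $r_0$, remains in $\mathscr B$.

Fix $v\in(1,2)^n$ and $r\in(0,r_0)$, and divide $[0,r]$ into steps of length $\tau$. After elapsed time $r'$, with current row sum $\rho$, put $\eta=\rho_1S+r'v-\rho S$. Make the next step with the $y$ given by (4.2). The new error is

$$\eta+\tau(v-\rho\bar BS)+O(\tau^2),$$

and its squared norm is at most $|\eta|^2+O(\tau^2)$. The final squared error is therefore $O(\tau)$. Letting $\tau\to0$, we get $(t_1+r,\rho_1+rvS^{-1})\in\mathscr P$. These points fill an open set. This proves Lemma 5.

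We next use the Bony–Brezis theorem [1], [17], in the following form. Let $\mathscr G$ be a closed subset of a smooth manifold. Call $(\psi,z)$ a *contact pair* if $\psi$ is smooth and $\psi|_{\mathscr G}$ has a local maximum at $z\in\mathscr G$. If a smooth vector field $Y$ satisfies $Y\psi(z)\le0$ at every contact pair, then forward integral curves of $Y$ starting in $\mathscr G$ remain in $\mathscr G$.

**Lemma 6.** *Every point of $X$ with $\dim W\ge2$ is a limit of points with $\dim W=n$.*

**Proof.** Apply Lemma 5 to any neighborhood $N$ of the point. Then $k\ge2$, and we must show that $k=n$.

Let $\mathscr G$ be the graph of $W$ over $N_0$. It is closed in the product of $N_0$ with the Grassmannian. For a matrix $E$, let $Y_E$ be the vector field generating

$$(t,\rho,W)\mapsto(t,\rho e^{sE},We^{sE}).$$

It depends linearly on $E$.

Apply (4.1) to a flat basis at a point $(t,\rho,W)\in\mathscr G$. For small $\tau$ we get $WK\subset W(t+\tau,\rho K)$, and equality holds because both spaces have dimension $k$. Let $\tau\to0$. At each contact pair, and for every $y$, there is then a $u$ with

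$$\partial_t\psi+Y_{D(u)}\psi+\sum_ea_e(u)e^{y\cdot\lambda_e}Y_{E_e}\psi\le0. \tag{4.3}$$

Let $\mathfrak g$ be the linear space of matrices $E$ such that $Y_E\psi=0$ at every contact pair. We show that $E_e\in\mathfrak g$ for every edge, taking the edges in order of nonincreasing $|\lambda_e|$.

Suppose this is known for the edges before $e$. Every later edge $e'$ satisfies $\lambda_{e'}\cdot\lambda_e<|\lambda_e|^2$. Put $y=L\lambda_e$ in (4.3), divide by $e^{L|\lambda_e|^2}$, and let $L\to\infty$. This gives $Y_{E_e}\psi\le0$ at every contact pair. Hence $\mathscr G$ is forward invariant under $Y_{E_e}$.

It is also backward invariant, because it is a graph over an open set. Indeed, for small $s>0$, the point of $\mathscr G$ over $(t,\rho e^{-sE_e})$ flows to the unique point of $\mathscr G$ over $(t,\rho)$. Two-sided invariance gives $E_e\in\mathfrak g$, and completes the induction.

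The flow of each element of $\mathfrak g$ preserves $\mathscr G$ in both directions. Differentiating $\psi$ along commutators of these flows, in both orders, shows that $\mathfrak g$ is a Lie algebra. Since $\Gamma$ is strongly connected, $\mathfrak g$ contains every matrix of trace zero.

Fix $(t,\rho)\in N_0$, and choose $w_0\in W(t,\rho)$ not parallel to $\rho$. Choose a column vector $\varphi$ with $\rho\varphi=0$ and $w_0\varphi=1$. For any row vector $w$ with $w\varphi=0$, the matrix $E=\varphi w$ has trace zero and satisfies $\rho e^{sE}=\rho$. Therefore

$$w_0+sw=w_0e^{sE}\in W(t,\rho)$$

for small $s$. Thus $W(t,\rho)$ contains both $w_0$ and the hyperplane $\{w\varphi=0\}$. This proves Lemma 6.

**Lemma 7.** *If $\dim W(t,\rho)=n$, then $V(t,\rho)=V^o(t,\rho)$.*

**Proof.** Call $p$ a *facet* at time $s$ if the set $\{\sigma>0:V(s,\sigma)=\sigma p\}$ has nonempty interior $O(p)$. The set where $\dim W(s,\cdot)=n$ is the disjoint union of these open sets.

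We first show that there is at most one facet at each time $s<T$. Apply Lemma 2 to a linear path from $0$ to $y$, and let its duration tend to zero. By (2.4), multiplication by $e^{y\cdot H}$ preserves flatness at time $s$. It therefore preserves the union of the $O(p)$. By connectedness in $y$, it preserves each $O(p)$.

Suppose that $p\ne p'$ are facets. By concavity, $\sigma(p'-p)$ is positive on $O(p)$ and negative on $O(p')$. Choose $y$ so that the numbers $y\cdot h(i)$ are distinct. Among the nonzero coordinates of $p'-p$, take the one with largest $y\cdot h(i)$. For any positive $\sigma$ and large $L$, the number $\sigma e^{Ly\cdot H}(p'-p)$ has the sign of that coordinate. This sign does not depend on $\sigma$, which is a contradiction.

Limits of the matrices $K^{\omega,u^l}$ in Lemma 2 are invertible. Hence a facet exists at every time $s\in[t,T]$. Call it $p(s)$, so that $p(T)=\Phi$.

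We check the hypothesis of Lemma 3. Take a flat basis $(\mu_i)$ of $\mathbb R^n$ at time $s$, and take systems which are $\varepsilon$-optimal for $\sum\mu_i$. Let $\varepsilon\to0$. Their cost vectors tend to $p(s)$, so the $p(s)$ are bounded.

Write $K=K_{s,s'}$. By (3.1), $\Delta_i\to0$ and $G(s';\mu_1K,\dots,\mu_nK)\to0$ in $L^1$. When $y$ is bounded, $K$ lies in a compact set of invertible nonnegative matrices. On that set, $G=0$ implies $V(s',\mu_iK)=\mu_iKp(s')$, by uniqueness of the facet. Consequently

$$V(s',\mu_iK)-\mu_iKp(s')\to0$$

in probability. The convergence also holds in $L^1$, since $K$ is bounded in $L^2$.

Now $\Delta_i\to0$ says that $\mu_iE[J_{s,s'}+Kp(s')]\to\mu_ip(s)$ for each $i$. The $\mu_i$ form a basis, so Lemma 3 applies. It gives $V^o(t,\rho)\le\rho p(t)=V(t,\rho)$. This proves Lemma 7.

**Theorem 1.** *Assume (C). If $V(t,\cdot)$ is affine on the segment joining two distinct points of $\mathscr M$, then $V(t,\cdot)=V^o(t,\cdot)$ on that segment.*

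**Proof.** By Lemmas 6 and 7 and continuity, $V=V^o$ at every point of $X$ where $\dim W\ge2$.

We may assume $t<T$. Let $\sigma$ be an interior point of the segment, and apply Lemma 2 to the endpoints, with $\omega=0$ on $[t,t+\tau]$. The limit matrix $K$ is invertible. Its entries are positive, because $\Gamma$ is strongly connected and the rates on it are bounded below. Hence $(t+\tau,\sigma K)\in X$, and $\dim W\ge2$ there. Thus $V=V^o$ at this point. Let $\tau\to0$, and use continuity for the endpoints. This proves Theorem 1.

## 5. Saturating Sensors.

We now turn to case (D), beginning with examples.

**Lemma 8.** *The sensor $h(x)=x$ on the unit sphere $S^d$, $d\ge1$, is saturating. Every compact connected Riemannian manifold has a saturating sensor with finitely many components.*

**Proof.** Let $\mathscr E=\mathscr C\cap(-\mathscr C)$, which is a closed linear space. Suppose that $\psi_1,\dots,\psi_r\in\mathscr E$ are smooth and $\sum|\nabla\psi_i|^2$ is constant. Then $-|\nabla\psi_i|^2\in\mathscr C$ for each $i$. For smooth $\varphi\in\mathscr E$, let $b\to\infty$ in

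$$|\nabla(b\psi_i\pm\varphi/b)|^2-b^2|\nabla\psi_i|^2\in\mathscr C.$$

We obtain

$$\nabla\psi_i\cdot\nabla\varphi\in\mathscr E. \tag{5.1}$$

On the sphere, $\sum|\nabla x_i|^2=d$. If $\varphi$ is a homogeneous polynomial of degree $k\geq1$, then $\nabla x_i\cdot\nabla\varphi=\partial_i\varphi-kx_i\varphi$. By induction, $\mathscr E$ contains all polynomials, so $\mathscr E=C(\Sigma)$.

In general, Nash's theorem [16] embeds $\Sigma$ isometrically in a Euclidean cube. The cube lies isometrically in a flat torus, and hence in a sphere $|x|=b$. Let $h$ consist of the monomials of degree at most three.

Since $\sum x_j\nabla x_j=0$, both $\sum|\nabla(x_ix_j)|^2$ and $\sum|\nabla(x_ix_jx_l)|^2$ are constant. So (5.1) applies to quadratic and cubic monomials. For a quadratic monomial $q$,

$$\sum_j\nabla(x_jq)\cdot\nabla(x_j\varphi)=d\,q\varphi+b^2\nabla q\cdot\nabla\varphi.$$

Thus, if $\mathscr E$ contains the polynomials of degree at most $k+1$, it contains those of degree at most $k+2$. This proves Lemma 8.

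The next lemma adapts the saturation argument of [6], [7]. We need the approximation to be uniform over all replies $u$, and continuous in a parameter.

**Lemma 9.** *Assume (D). Let $\varphi\in C(\Sigma)$ and $b,\varepsilon>0$, and let $\mathscr K\subset C(\Sigma)$ be compact. There exist $\tau\in(0,\varepsilon)$, paths $\omega^\theta$ on $[0,\tau]$ starting at $0$, and numbers $\kappa(\theta)>0$, all continuous in $\theta\in[0,b]$, such that*

$$\|\kappa(\theta)K^{\omega^\theta,u}_{0,\tau}g-e^{\theta\varphi}g\|<\varepsilon$$

*for all $\theta\in[0,b]$, all $g\in\mathscr K$ and all control paths $u$.*

**Proof.** Let $\mathscr C'$ be the set of $\varphi$ for which this holds for all $b,\varepsilon,\mathscr K$. It is closed, and it is stable under positive multiples. It contains the constants, by choice of $\kappa$. It contains $\pm h_k$, by (2.4) applied to linear paths.

To add two elements of $\mathscr C'$, concatenate their paths. We choose the first path to work on the compact set $\{e^{\theta\varphi_2}g\}\cup\{1\}$. The norm of a positive operator is the norm of its value at $1$, so the error from the second path is multiplied by a bounded factor.

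Now let $\varphi$ be smooth with $\pm\varphi\in\mathscr C'$. Put $\gamma=\sqrt{\theta/\tau}$. Itô's formula and (2.2) give

$$e^{\gamma\varphi}K^{0,u}_{0,\tau}(e^{-\gamma\varphi}g)(x)=E_x\Big[M\,g(\xi_\tau)\,\Theta\exp\Big\{\frac{\theta}{2\tau}\int_0^\tau|\nabla\varphi|^2dr-\frac\gamma2\int_0^\tau\Delta\varphi\,dr\Big\}\Big],$$

where $M$ is the stochastic exponential of $-\gamma\int\nabla\varphi\cdot d\beta$. It has mean one and is bounded in $L^2$. As $\tau\to0$, the product of the other factors tends in $L^2$ to $g(x)e^{\theta|\nabla\varphi(x)|^2/2}$. The convergence is uniform in $x,u,\theta,g$. Fix $\tau$ small.

The functions $K^{0,u}_{0,\tau}(e^{-\gamma\varphi}g)$ form a relatively compact set. To see this, factor off a short initial interval of length $\tau'$. By (2.4), they lie within $C\sqrt{\tau'}$ of the image under $P_{\tau'}$ of a bounded set.

Since $\varphi\in\mathscr C'$, we can replace the factor $e^{\gamma\varphi}$ by an operator $\kappa K$, with small error on this set. Since $-\varphi\in\mathscr C'$, we can then do the same for $e^{-\gamma\varphi}$ on $\mathscr K$. Concatenating the three paths gives $\frac12|\nabla\varphi|^2\in\mathscr C'$. Hence $\mathscr C'\supset\mathscr C=C(\Sigma)$. This proves Lemma 9.

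## 6. Strict Concavity (Diffusions).

**Lemma 10.** *Assume (D). If $(\mu,\mu')$ is flat at time $t<T$, then so is $(g\mu,g\mu')$ for every bounded Borel function $g\ge0$.*

**Proof.** For $g=e^\varphi$ with $\varphi$ continuous, combine Lemmas 2 and 9. Let $\varepsilon\to0$, and let $\mathscr K$ increase through finite subsets of a countable dense set containing $1$. The scalars $\kappa$ do not affect flatness. A general $g$ is a limit of such functions in $L^1(\mu+\mu')$. This proves Lemma 10.

**Theorem 2.** *Assume (D). There is $t^*\in[0,T]$ with the following properties. For $t<t^*$, the function $V(t,\cdot)$ is strictly concave on $\mathscr M$. For $t\ge t^*$, it is linear and equal to $V^o(t,\cdot)$.*

**Proof.** Suppose that a linearly independent pair $(\mu,\mu')$ is flat at some time $t<T$. We show that $V(s,\cdot)$ is linear and equals $V^o(s,\cdot)$ for all $s\ge t$. By continuity, this is enough. For distinct points $x,x'$, write $x\perp x'$ if $(\delta_x,\delta_{x'})$ is flat at time $t$.

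*Step 1. Some pair satisfies $x\perp x'$.* Let $\sigma=\mu+\mu'$ and $r=d\mu/d\sigma$. Since $r$ is not constant, there are $\alpha<\alpha'$ such that $\{r\le\alpha\}$ and $\{r\ge\alpha'\}$ both have positive measure. The restrictions of $\sigma$ to these sets are mutually singular. We can therefore choose distinct points $x,x'$ in their respective supports.

Let $B,B'$ be the intersections of these two sets with small balls about $x,x'$. Apply Lemma 10 with $g=1_B/\sigma(B)+1_{B'}/\sigma(B')$, and shrink the balls. Along a subsequence we obtain a flat pair

$$\big(a\delta_x+a'\delta_{x'},\ (1-a)\delta_x+(1-a')\delta_{x'}\big),\qquad a<a'.$$

By Lemma 10, we may reweight $x$ and $x'$ arbitrarily. Thus $V(t,\cdot)$ is affine near every interior point of $[\delta_x,\delta_{x'}]$, and $x\perp x'$.

*Step 2. A splitting property.* Let $x\perp x'$, and put $b=\operatorname{dist}(x,x')/10$. Apply Lemma 2 with $\omega=0$ to get a pair $(\mu_\tau,\mu'_\tau)$ which is flat at time $t+\tau$. For continuous $g$ with $0\le g\le1$, the Cauchy–Schwarz inequality and the moment bounds on $\Theta^{\pm1}$ give

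$$C^{-1}(P_\tau g(x))^2\le\mu_\tau(g)\le C(P_\tau g(x))^{1/2}. \tag{6.1}$$

The same bounds hold for $\mu'_\tau$, with $x'$ in place of $x$.

Varadhan's formula [12, Chapter 5] says that $\tau\log$ of the heat kernel tends uniformly to $-\frac12\operatorname{dist}^2$. Hence

$$\tau\log P_\tau g(x)\to-\tfrac12\operatorname{dist}(x,\{g>0\})^2.$$

If $g\not\equiv0$ is supported in the ball $B(x,b)$, then (6.1) and $81b^2/4>b^2$ give

$$\mu'_\tau(g)/\mu_\tau(g)\to0. \tag{6.2}$$

The symmetric statement holds in $B(x',b)$.

Let $z_1,\dots,z_k$ be distinct points with $z_1\in B(x,b)$ and $z_2\in B(x',b)$, and let $w_i>0$. Choose bump functions $g_i$ at the $z_i$ with small disjoint supports. Multiply $(\mu_\tau,\mu'_\tau)$ by

$$\sum_i w_ig_i/(\mu_\tau+\mu'_\tau)(g_i).$$

Let $\tau\to0$, and then shrink the supports, passing to subsequences. We obtain a pair $(\eta,\eta')$, flat at time $t$, with

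$$\eta+\eta'=\sum w_i\delta_{z_i},\qquad \eta(\{z_2\})=\eta'(\{z_1\})=0. \tag{6.3}$$

*Step 3. Linearity.* With $k=2$, (6.3) gives $z_1\perp z_2$. So $\perp$ is open in the space of ordered pairs of distinct points. It is also closed there, and it is nonempty by Step 1. That space is connected, including when $\Sigma$ is a circle. Hence $x\perp x'$ for all $x\ne x'$.

Now use (6.3) with $x=z_1$ and $x'=z_2$. Every finitely supported measure with at least two atoms is the sum of a flat pair of measures with fewer atoms. By induction and continuity,

$$V(t,\sigma)=\int V(t,\delta_x)\,\sigma(dx)\quad\text{for all }\sigma.$$

*Step 4. Later times.* Fix $x\ne x'$. By (6.2) and its symmetric version, $\mu_\tau$ and $\mu'_\tau$ are linearly independent for $\tau\le\tau_0$. Here $\tau_0>0$ does not depend on $t$. Repeating Steps 1–3, we find that $V(s,\sigma)=\sigma(p(s))$ for all $s\in[t,T]$, where $p(s)(x)=V(s,\delta_x)$. This family of functions is compact.

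Take systems on $[s,T]$ which are $\varepsilon$-optimal for a measure of full support. By Lemma 1(b), applied to each $\delta_x$, their cost vectors satisfy

$$p\ \ge\ E[J_{s,s'}+K_{s,s'}p(s')]\ \ge\ p(s).$$

Full support and equicontinuity force $p\to p(s)$ uniformly as $\varepsilon\to0$. Lemma 3 now gives $V^o=V$ on $[t,T]\times\mathscr M$. This proves Theorem 2.

## 7. The Memory of an Optimal Control.

Define

$$\mathscr O=\{(t,\pi):V(t,\pi)<V^o(t,\pi)\}\ \text{ in case (C)},\qquad \mathscr O=[0,t^*)\times\mathscr M\ \text{ in case (D)}.$$

In both cases $\mathscr O$ is open in $[0,T]\times\mathscr M$ and contains $\{V<V^o\}$.

For a cost vector $p$ at time $t$, let

$$F(p)=\{\sigma\in\mathscr M:\sigma(p)=V(t,\sigma)\}.$$

This is the set of priors for which the corresponding system is optimal. It is convex, and $V(t,\cdot)$ is affine on it. Theorems 1 and 2 therefore give the following.

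**(7.1)** If $\sigma\in F(p)$ and $(t,\sigma)\in\mathscr O$, then $F(p)=\{\sigma\}$.

**Definition.** Given an admissible system, a *memory at time $t$* is an $\mathscr F_t$-measurable random variable $z$, with values in a standard Borel space, such that $(u_s,y_s-y_t)_{s\ge t}$ is conditionally independent of $\mathscr F_t$ given $z$.

Independence here refers to the reference probability. The condition holds whenever the future control is computed from $z$, the later observation increments, and fresh random numbers. No regularity is imposed on that computation.

**Theorem 3.** *Assume (C) or (D). Let an admissible system be optimal for $\pi_0$, and let $z$ be a memory at time $t$. There is a Borel map $\Psi$ such that*

$$\pi_t=\Psi(z)\quad\text{almost surely on }\{(t,\pi_t)\in\mathscr O\}.$$

*In case (D), therefore, $\pi_t=\Psi(z)$ almost surely if $t<t^*$.*

**Proof.** The conditional cost vector at time $t$ in (2.6) depends only on $z$. Call it $p_z$. Optimality and Lemma 1(b) give

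$$E[\pi_0(J_{0,t})+\rho_t(p_z)]=V(0,\pi_0)\le E[\pi_0(J_{0,t})+V(t,\rho_t)].$$

Since $\rho_t(p_z)\ge V(t,\rho_t)$, we conclude that

$$\pi_t\in F(p_z)\quad\text{almost surely}. \tag{7.2}$$

Let $\Psi(z)$ be the conditional mean of $\pi_t$ given $z$. For almost every $z$, the conditional law is carried by $F(p_z)$. Thus $\pi_t=\Psi(z)$ whenever $F(p_z)$ is a single point. By (7.1), this is the case on the stated event. This proves Theorem 3.

## 8. Finite-Dimensional Controllers.

A probability measure can be encoded measurably in one real number. A bound on dimension therefore requires some continuity.

**Definition.** An *$m$-dimensional controller* consists of a Borel function $k:[0,T]\times\mathbb R^m\to U$ and jointly Borel maps $Z_{t,s}(z,y)\in\mathbb R^m$. These depend only on $z$ and the increments of $y$ in $[t,s]$. For each $z$ and $t\le r\le s$, they satisfy almost surely

$$Z_{t,s}(z,y)=Z_{r,s}(Z_{t,r}(z,y),y).$$

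Started from $(t,z)$, the controller applies $u_s=k(s,Z_{t,s}(z,y))$. It is *regular* if:

(i) for each $t$, this control depends continuously on $z$, in $ds\times dP$ measure;

(ii) for each $t,s,z$, and each smooth family of paths $\omega^\theta$ starting at $0$ and indexed by a cube, $\theta\mapsto Z_{t,s}(z,y+\omega^\theta)$ has a continuous version.

For example, let

$$dz=a(s,z)\,ds+b(s,z)\,dy,\qquad u_s=k(s,z_s),$$

with $a,b$ uniformly Lipschitz in $z$ and bounded at $z=0$. Condition (ii) follows from the usual moment estimates and Kolmogorov's criterion. Condition (i) holds if $k$ is continuous. It also holds if, from every starting point, the process spends zero time at discontinuities of $k$.

**Lemma 11.** *Let $(t,\pi)\in\mathscr O$, with $\pi$ of full support. Let $1\le N\le n-1$ in case (C), and let $N\ge1$ be arbitrary in case (D). There exist $s\in(t,T)$, $\varepsilon>0$, a smooth family of paths $\omega^\theta$ on $[t,s]$ indexed by $\theta\in[0,1]^N$, and compact sets $C_j^0,C_j^1\subset\mathscr M$, $1\le j\le N$, such that:*

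(a) *$C_j^0\cap C_j^1=\emptyset$ and $\{s\}\times C_j^i\subset\mathscr O$;*

(b) *if $\theta_j=i\in\{0,1\}$ and $\|y\|_\infty<\varepsilon$, then the normalization of $\pi K^{y+\omega^\theta,u}_{t,s}$ lies in $C_j^i$ for every control path $u$.*

**Proof.** It suffices to find a continuous family, of arbitrarily short duration, with two properties when $y=0$. The resulting measures must stay arbitrarily near $\pi$. Also, for each $j$, some function $\ell_j$, continuous near $\pi$, must separate the outcomes for $\theta_j=0$ from those for $\theta_j=1$ by a positive gap. By (2.3), we can then smooth the family and allow small $y$.

In case (D), choose bump functions $g_0,\dots,g_N$ with disjoint supports. Let $\varphi_j$ be continuous, equal to $1$ on the support of $g_j$ and to $0$ on the other supports. Put $\ell_j(\sigma)=\sigma(g_j)/\sigma(g_0)$.

For small $\gamma>0$, multiplication by $\exp(\gamma\sum\theta_j\varphi_j)$ keeps $\pi$ nearby and multiplies $\ell_j$ by $e^{\gamma\theta_j}$. Concatenating $N$ families from Lemma 9 approximates this multiplication, up to a scalar, uniformly in $\theta$ and $u$.

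In case (C), use the notation of Lemma 4, and number the states so that $m_n$ is the smallest of the $m_j$. During an interval of length $\tau$, hold the path at $y^j$ for time $\tau\theta_j/m_j$, for each $j\le N$. Hold it at $0$ for the remaining time, including at both ends. Smooth the jumps over intervals of length $\tau^2$.

By (2.1) and Lemma 4,

$$(\pi K-\pi)S=\tau\Big(\sum_{j\le N}\theta_j\bar\alpha_j\delta_j+o(1)\Big)+O(\tau^2),\qquad\bar\alpha_j\ge a.$$

Here $o(1)$ refers to $L\to\infty$, and the constant in $O(\tau^2)$ depends on $L$. Put $\ell_j(\sigma)=\sigma_j/\sigma_n$. Since $m_n\le m_j$,

$$\ell_j(\pi K)-\ell_j(\pi)=m_j\tau\big(\theta_j\bar\alpha_j/\pi_n+o(1)\big)+O(\tau^2).$$

Choose $L$ large and then $\tau$ small. This proves Lemma 11.

**Theorem 4.** *Suppose that $V(0,\pi_0)<V^o(0,\pi_0)$. In case (C), every regular controller which is optimal for $\pi_0$ has dimension $m\ge n-1$. In case (D), no regular finite-dimensional controller is optimal for $\pi_0$.*

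**Proof.** By Lemma 1(c), it does not matter whether optimality is understood among strict systems or among all systems. Suppose that a regular controller of dimension $m$ is optimal, with $m\le n-2$ in case (C). Let $p_{t,z}$ be its cost vector when started from $(t,z)$. By (i) and Lemma 1(a), this is continuous in $z$, in the uniform norm.

For small $t>0$, we have $(t,\pi_t)\in\mathscr O$ with positive probability. The measure $\pi_t$ has full support, by irreducibility or by (2.2). Its controller state is a memory, so (7.2) applies. We can therefore fix $(t,\pi)\in\mathscr O$, with $\pi$ of full support, and a state $z$ from which the controller is optimal for $\pi$.

Apply Lemma 11 with $N=m+1$. Let $\pi^\theta$ and $z^\theta$ be the filter and the controller state at time $s$, computed from the observation $y+\omega^\theta$. By (7.2) and the Cameron–Martin theorem, for each $\theta$,

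$$\pi^\theta\in F(p_{s,z^\theta})\quad\text{almost surely}. \tag{8.1}$$

Use the continuous version of $z^\theta$ given by (ii). The event $\|y\|_\infty<\varepsilon$ has positive probability. We can therefore fix one path in this event for which (8.1) holds at all rational $\theta$.

Any $\theta$ on the face $\theta_j=i$ is a limit of rational points of that face. Compactness of $C_j^i$ and continuity then show that

$$F(p_{s,z^\theta})\cap C_j^i\ne\emptyset\quad\text{whenever }\theta_j=i. \tag{8.2}$$

The boundary of $[0,1]^{m+1}$ is an $m$-sphere, and $\theta\mapsto z^\theta$ maps it continuously into $\mathbb R^m$. By the Borsuk–Ulam theorem, two antipodal points have the same image $\bar z$. They lie on opposite faces $\theta_j=0$ and $\theta_j=1$ for some $j$. By (8.2), $F(p_{s,\bar z})$ meets both $C_j^0$ and $C_j^1$. This contradicts (7.1), and proves Theorem 4.

## 9. Remarks on the Assumptions.

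*The bound $n-1$ is attained.* Whenever the separated problem has a Lipschitz optimal feedback, the filter equation itself is a regular optimal controller of dimension $n-1$. An example is given by uncontrolled rates, with $c(i,u)=(u-g(i))^2$ and $U$ an interval containing the values of $g$. The optimal control is then $u_t=\pi_t(g)$.

*An injective sensor is not enough.* Let $x=(x^1,x^2)$ be a pair of independent symmetric chains on $\{-1,1\}$. Take $h(x)=x$, $U=[-1,1]$, $c=(u-x^1)^2$, $\Phi=0$ and the uniform prior. Every part of (C) holds except that differences of $h$ repeat.

The optimal control is the conditional mean of $x^1_t$. It beats every open-loop control, and it has a regular realization of dimension one, although $n=4$. Moreover, $V(t,\pi^1\otimes\pi^2)$ does not depend on $\pi^2$, so the conclusion of Theorem 1 fails. The same construction on $S^1\times S^1\subset\mathbb R^4$ shows that "saturating" cannot be replaced by "embedding" in Theorem 2.

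*Irreducibility cannot simply be omitted.* If all jump rates vanish, then $\pi_t$ is a function of $(t,y_t)$, however large $n$ is.

*Each dimension bound in case (D) survives perturbation of the sensor.* Suppose that $\pi_0$ has full support and $V(0,\pi_0)<V^o(0,\pi_0)$, and fix $m$. The proof of Theorem 4 can then start at $t=0$. It uses only one compact family of paths, together with the inequality $G>0$ on the compact sets $C_j^0\times C_j^1$.

By (2.2) and (2.5), both $K$ and $V$ depend continuously on $h\in C^2$, uniformly over controls. After slightly enlarging the sets $C_j^i$, the proof applies to every smooth sensor in a $C^2$ neighborhood of $h$. None of these sensors, saturating or not, admits a regular optimal controller of dimension $m$.
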